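# Shape Holomorphy of Far-Field Data Characterizes Analytic Media in Acoustic Obstacle Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expression rates for surrogates in obstacle scattering are usually derived from shape holomorphy of the forward map. We determine exactly which background media have this property. For a star-shaped sound-soft obstacle in a medium with Lipschitz conductivity $\sigma$ and bounded refractive index $\tau$, the far-field pattern depends analytically on the shape if and only if $q=\sigma^{-1/2}\Delta\sigma^{1/2}-k^2\tau/\sigma$ is analytic near the boundary of the obstacle. Analyticity of a single far-field value already forces this condition, and so does analyticity of the phaseless data. The same equivalences hold in every Gevrey class and in $C^\infty$. The proof inverts the map from the medium to the shape gradient, whose small-scale linearization is a unitary Fourier multiplier. In particular, piecewise analyticity of the medium does not imply shape holomorphy.

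**Key words:** obstacle scattering, shape holomorphy, inhomogeneous medium, phaseless data, Gevrey regularity

## 1 Introduction

Bayesian inversion in obstacle scattering evaluates the shape-to-far-field map many times, so this map is often replaced by a polynomial or a neural network. The standard route to dimension-independent convergence rates is to extend the map holomorphically to complex shapes [4, 20]. When the obstacle sits in an inhomogeneous background, its boundary moves through coefficients that are fixed in space, and one needs to know what holomorphy demands of them.

Existing results are of two kinds. The first concerns homogeneous backgrounds; see [6, 8, 19]. The second allows data fixed in space and assumes that they are analytic or Gevrey; see, e.g., [5, 7, 14, 15], and [16] for recent expression rates. All of these give sufficient conditions. Fan, Hong and Jin [12] study neural surrogates for phaseless scattering with a reference ball, and state shape holomorphy for continuous, piecewise analytic coefficients. This raises a question that, to our knowledge, has not been asked: *for which media is the far field a holomorphic function of the obstacle?* One might expect a large class. The far field is analytic in the observation direction however rough the medium is, and it determines the medium only in a severely ill-posed way.

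In this work we answer the question in terms of the potential
$$q=\sigma^{-1/2}\Delta\sigma^{1/2}-k^2\tau/\sigma. \tag{1.1}$$
There are three contributions. First, the forward map is analytic, Gevrey or smooth precisely when $q$ has the same regularity near the boundary (Theorem 3.1). For the necessity it suffices to observe one complex number, or the phaseless data used in [12, 24]. Second, we prove a local version for any analytic function of finitely many far-field values, such as one intensity (Theorem 3.2). It also yields the exact, weaker criterion for obstacles with a fixed center (Corollary 3.1). Third, we obtain converse theorems for $(\boldsymbol\beta,p,\varepsilon)$-holomorphy and for polynomial surrogates (Corollary 4.1). These results show that the holomorphy statement in [12] needs an additional hypothesis; see Remark 4.1.

The new part is the necessity. After a Liouville transformation, familiar from the Calderón problem [23], sufficiency follows by the usual domain mapping argument. Loss of parametric smoothness is known for point values of a field near a moving interface [22], whereas here the observation is made at infinity. Our proof uses the domain derivative [18] and Dong's partial Schauder estimate [9]. It also borrows the method of proving regularity by inserting a translation parameter into the implicit function theorem, due to Angenent [1] and localized by Escher, Prüss and Simonett [11].

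Section 2 sets up the problem and studies shape gradients. Section 3 proves the characterization, and Section 4 draws consequences for surrogates. Two lemmas on Gevrey functions are proved in the appendix. The dot product is bilinear, also on $\mathbb C^d$. For $1\le s<\infty$, a map between open subsets of real Banach spaces is *of class $G^s$* if it is Fréchet smooth and locally satisfies $\|D^nf\|\le C^{n+1}(n!)^s$ for all $n$. We put $G^\infty=C^\infty$. Thus $G^1$ means real analytic, or equivalently locally extendable to a holomorphic map. These classes are closed under composition [15, Theorem 7].

## 2 Preliminaries

### 2.1 The scattering problem and the data

Let $d\in\{2,3\}$, $k>0$ and $L=\nabla\cdot\sigma\nabla+k^2\tau$. Fix a reference ball $B$, possibly empty, and a bounded open convex polytope $P$ with $\overline B\cap\overline P=\emptyset$.

**Assumption 2.1.** The function $\sigma$ is positive and Lipschitz, and $\tau$ is real, measurable and bounded. Both equal $1$ outside a compact set and near $\overline P$.

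Then (1.1) defines a distribution, and $L=\sigma^{1/2}(\Delta-q)\sigma^{1/2}$. Write $C^m=C^m(\mathbb S^{d-1};\mathbb R)$. For $(\mathbf a,\rho)\in\mathbb R^d\times C^1$ let
$$\Omega(\mathbf a,\rho)=\{\mathbf a+t\theta:\ \theta\in\mathbb S^{d-1},\ 0\le t<e^{\rho(\theta)}\}.$$
The obstacle $\Omega$ is *admissible* if $\overline\Omega$ is disjoint from $\overline B\cup\overline P$. We denote its outward normal by $\nu$ and put $E_\Omega=\mathbb R^d\setminus\overline{\Omega\cup B}$.

A *total field* is one of the following functions on $E_\Omega$, each vanishing on $\partial E_\Omega$.

- For $\mathbf d\in\mathbb S^{d-1}$, the field $u(\cdot;\mathbf d)$ solves $Lu=0$, and $u-e^{\mathrm ik\mathbf d\cdot\mathbf x}$ is radiating with far-field pattern $u^\infty$.
- For $\mathbf z\in\partial P$, the field $v(\cdot;\mathbf z)$ is the radiating solution of $Lv=\delta_{\mathbf z}$, and $v^\infty$ is the far-field pattern of $v$ itself.

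These problems are well posed by Rellich's lemma, unique continuation for Lipschitz principal coefficients [17, Section 17.2] and the Fredholm alternative. We write $u[\Omega]$ to display the obstacle.

A *reading* is a function $F(\Omega)=u^\infty[\Omega](\hat{\mathbf x})$, for one total field $u$ of either type and one direction $\hat{\mathbf x}$. For a fixed $\mathbf d$, the *intensities* are the squares of the phaseless data of [12]:
$$|u^\infty(\hat{\mathbf x};\mathbf d)|^2,\quad |v^\infty(\hat{\mathbf x};\mathbf z)|^2,\quad |u^\infty(\hat{\mathbf x};\mathbf d)+v^\infty(\hat{\mathbf x};\mathbf z)|^2,\qquad \hat{\mathbf x}\in\mathbb S^{d-1},\ \mathbf z\in\partial P. \tag{2.1}$$

Let $w=w_{\hat{\mathbf x}}=u(\cdot;-\hat{\mathbf x})$, $c_2=e^{\mathrm i\pi/4}/\sqrt{8\pi k}$ and $c_3=1/(4\pi)$. For a radiating function $\phi$ vanishing on $\partial B$, Green's formula gives
$$\phi^\infty(\hat{\mathbf x})=c_d\int_{\partial\Omega}\sigma\phi\,\partial_\nu w\qquad\text{if }L\phi=0, \tag{2.2}$$
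$$\phi^\infty(\hat{\mathbf x})=c_d\int_{E_\Omega}\mathbf f\cdot\nabla w\qquad\text{if }L\phi=\nabla\cdot\mathbf f\text{ and }\phi|_{\partial\Omega}=0, \tag{2.3}$$
where $\mathbf f\in L^2$ has bounded support. In the same way, $v^\infty(\hat{\mathbf x};\mathbf z)=-c_dw_{\hat{\mathbf x}}(\mathbf z)$.

### 2.2 Normalization of the medium

**Lemma 2.1.** *Let $\Omega_0$ be admissible. There are a bounded open neighborhood $\mathcal N$ of $\partial\Omega_0$, with closure disjoint from $\overline B\cup\overline P$, and a medium $(\gamma,\tilde\tau)$ satisfying Assumption 2.1, such that $\tilde\tau=0$ in $\mathcal N$ and both media have the same far-field patterns for every admissible obstacle. On any open subset of $\mathcal N$, $q$ is of class $G^s$ if and only if $\gamma$ is.*

*Proof.* Let $\mathcal G$ be the Dirichlet solution operator of $-\nabla\cdot\sigma\nabla$ on a large ball. It maps $L^4$ boundedly to $W^{2,4}\subset C^1$. If a neighborhood $\mathcal N'$ of $\partial\Omega_0$ has small measure, the contraction principle gives a solution of
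$$\omega_1=1+\mathcal G(k^2\tau\mathbf 1_{\mathcal N'}\omega_1),\qquad \|\omega_1-1\|_\infty\le\tfrac12 .$$
Then $L\omega_1=0$ in $\mathcal N'$. We take $\mathcal N'$ disjoint from $\overline B\cup\overline P$ and put $\omega=1+\zeta(\omega_1-1)$, where $\zeta\in C_c^\infty(\mathcal N';[0,1])$ equals one on a smaller neighborhood $\mathcal N$. We have
$$\omega L\omega=\nabla\cdot\gamma\nabla+k^2\tilde\tau\quad\text{as operators},\qquad \gamma=\sigma\omega^2,\quad k^2\tilde\tau=\omega\,L(\omega)\in L^\infty .$$
Division by $\omega$ preserves the Dirichlet condition, the point sources and the far fields. Finally, $(\Delta-q)\gamma^{1/2}=0$ in $\mathcal N$. This gives the last assertion, by division in one direction and by Gevrey regularity for elliptic equations [21] in the other. ∎

In the rest of Section 2 and in the proofs of Section 3 we use this normalized medium, and all obstacle boundaries lie in $\mathcal N$. Thus $L=\nabla\cdot\gamma\nabla$ in $\mathcal N$.

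Let $\Omega=\Omega(\mathbf a,\rho)$, and let $\zeta\in C_c^\infty(\mathcal N\setminus\{\mathbf a\})$ equal one near $\partial\Omega$. With $\theta=(\mathbf x-\mathbf a)/|\mathbf x-\mathbf a|$, the map
$$T(\mathbf x)=\mathbf a+\zeta(\mathbf x)(\mathbf a'-\mathbf a)+e^{\zeta(\mathbf x)(\rho'-\rho)(\theta)}(\mathbf x-\mathbf a) \tag{2.4}$$
takes $\Omega$ onto a nearby obstacle $\Omega(\mathbf a',\rho')$. The displacement $T-\mathrm{id}\in W^{1,\infty}$ is analytic in $(\mathbf a',\rho')\in\mathbb R^d\times C^1$.

**Lemma 2.2.**

(a) *If $T-\mathrm{id}$ is small in $W^{1,\infty}$ and supported in $\operatorname{supp}\zeta$, the far-field patterns of $T(\Omega)$ are analytic functions of*
$$A_T=(\gamma\circ T)\det DT\,DT^{-1}DT^{-\top}\in L^\infty .$$

(b) *Readings are continuous on $\mathbb R^d\times C^1$. For $\mathbf f$ supported in $\mathcal N$, the solution in (2.3) has $H^1$ norm at most $C\|\mathbf f\|_{L^2}$ on each bounded part of $E_\Omega$, locally uniformly in $(\mathbf a,\rho)$.*

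(c) *Let $\mathbf a'=\mathbf a$ and $\rho'\to\rho$ in $C^2$. Near the obstacle and up to its boundary, each total field stays bounded in $C^{1,3/4}$, and its pullback by (2.4) converges in $C^1$.*

*Proof.* Pulling back by $T$ replaces $\gamma I$ by $A_T$ and changes nothing else. The operator of the variational problem on a large ball, with the exact radiation boundary condition, is affine in $A_T$ and invertible at $\gamma I$. A Neumann series gives (a). Since $\gamma$ is Lipschitz, $A_T$ is continuous in $T$. This gives (b) and local $H^1$ convergence of the pullbacks. Boundary Schauder estimates [13, Section 8.11] and the Arzelà–Ascoli theorem then give (c). ∎

### 2.3 Shape gradients

Let $\rho$ and $h\ge0$ be smooth, and put $\Omega_\varepsilon=\Omega(\mathbf a,\rho+\varepsilon h)$ for $\varepsilon\downarrow0$. The difference $\phi_\varepsilon=u[\Omega_\varepsilon]-u[\Omega]$ is a radiating solution in $E_{\Omega_\varepsilon}$. By Lemma 2.2(c),
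$$\phi_\varepsilon=-\varepsilon he^{\rho}(\theta\cdot\nu)\partial_\nu u+o(\varepsilon),\qquad\nabla\phi_\varepsilon=o(1)\qquad\text{uniformly on }\partial\Omega_\varepsilon. \tag{2.5}$$
Since $(\theta\cdot\nu)\,\mathrm dS=e^{(d-1)\rho}\mathrm d\theta$, formula (2.2) yields the classical domain derivative
$$F(\Omega_\varepsilon)-F(\Omega)=-\varepsilon c_d\int_{\mathbb S^{d-1}}he^{d\rho}\,\gamma\,\partial_\nu u\,\partial_\nu w\,\mathrm d\theta+o(\varepsilon). \tag{2.6}$$
Here functions on $\partial\Omega$ are evaluated at $\mathbf a+e^{\rho(\theta)}\theta$.

An *observable* is a function $J=f(\mathbf F)$ of finitely many readings $\mathbf F=(F_1,\dots,F_l)$, where $f$ is real valued and real analytic. Let $u_i,w_i$ be the fields belonging to $F_i$, and let $\lambda_i=-2c_d\,\partial f/\partial z_i$. The *shape gradient* of $J$ is
$$K_\Omega=\operatorname{Re}\sum_i\lambda_i(\mathbf F(\Omega))\,\gamma\,\nabla u_i\cdot\nabla w_i\qquad\text{on }\partial\Omega .$$
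If $J$ is differentiable in $\rho\in C^m$, then (2.6) and linearity give, for all smooth $h$,
$$D_\rho J[h]=\int_{\mathbb S^{d-1}}he^{d\rho}K_\Omega\,\mathrm d\theta. \tag{2.7}$$

The next result shows that the data can be made sensitive to any prescribed boundary point.

**Proposition 2.1.** *Let $\rho\in C^m$ and $\mathbf x_0\in\partial\Omega(\mathbf a,\rho)$. Let $\mathcal J$ be either the pair $\{\operatorname{Re}F,\operatorname{Im}F\}$ for a reading $F$, or the family (2.1). Every $C^m$ neighborhood of $\rho$ contains a smooth $\rho'$ such that $\mathbf x_0\in\partial\Omega(\mathbf a,\rho')$ and some $J\in\mathcal J$ has nonzero shape gradient at $\mathbf x_0$ for this obstacle.*

*Proof.* After smoothing $\rho$ and adding a small constant, we may assume that $\rho$ is smooth. A *modification* replaces $\rho$ by $\rho+\varepsilon h$, where $h\ge0$ is smooth and vanishes near the direction of $\mathbf x_0$, and $\varepsilon>0$ is as small as we wish. By Lemma 2.2, each modification below preserves the nonvanishing conditions already obtained.

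*Step 1. For any total field $u$, a modification achieves $\partial_\nu u(\mathbf x_0)\ne0$.* Suppose that $\partial_\nu u(\mathbf x_0)=0$. Let $\delta_n\ge0$ be smooth functions on $\partial\Omega$ of integral one, with supports shrinking to $\mathbf x_0$. Let $\psi_n$ be the radiating solution of $L\psi_n=0$ with boundary values $\delta_n$ on $\partial\Omega$ and $0$ on $\partial B$. For $f\in L^4$ of bounded support, let $z_f$ be the radiating solution of $Lz_f=f$ with zero boundary values. Then
$$\int_{E_\Omega}f\psi_n=-\int_{\partial\Omega}\gamma\delta_n\partial_\nu z_f\longrightarrow-\gamma(\mathbf x_0)\partial_\nu z_f(\mathbf x_0).$$
By the $W^{2,4}$ estimate for $z_f$, the sequence $\psi_n$ is bounded in $L^{4/3}$ on bounded sets, and it converges weakly to some $\psi$. Local elliptic estimates give $C^1$ convergence on compact subsets of $\overline{E_\Omega}\setminus\{\mathbf x_0\}$. Moreover $\psi\ne0$: take $f=Lz$ for a smooth, compactly supported $z$ that vanishes on $\partial E_\Omega$ and has $\partial_\nu z(\mathbf x_0)\ne0$.

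By unique continuation, neither $\partial_\nu\psi$ nor $\partial_\nu u$ vanishes on a nonempty open subset of $\partial\Omega\setminus\{\mathbf x_0\}$. Hence we can choose $h$ with
$$I_h:=\int_{\mathbb S^{d-1}}he^{d\rho}\gamma\,\partial_\nu u\,\partial_\nu\psi\,\mathrm d\theta\ne0.$$
Apply Green's formula to $\phi_\varepsilon$ and $\psi_n$ in $E_{\Omega_\varepsilon}$, and let $n\to\infty$. Using (2.5), and $\psi=O(\varepsilon)$ on the moved part of the boundary, we obtain
$$\gamma(\mathbf x_0)\partial_\nu\phi_\varepsilon(\mathbf x_0)=\int_{\partial\Omega_\varepsilon\setminus\partial\Omega}\gamma(\phi_\varepsilon\partial_\nu\psi-\psi\,\partial_\nu\phi_\varepsilon)=-\varepsilon I_h+o(\varepsilon).$$
This proves the claim. Applying it to $u$ and then to $w$ proves the proposition for a reading.

*Step 2. A nonreal ratio.* Now consider (2.1) with $u=u(\cdot;\mathbf d)$, and arrange $\partial_\nu u(\mathbf x_0)\ne0$. For $\hat{\mathbf x}=-\mathbf d$ we have $w=u$, so by (2.6) another modification gives $u^\infty\not\equiv0$. We claim that
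$$\operatorname{Im}\big(\overline{u^\infty(\hat{\mathbf x})}\,v^\infty(\hat{\mathbf x};\mathbf z)\big)\ne0\quad\text{for some }\hat{\mathbf x}\in\mathbb S^{d-1},\ \mathbf z\in\partial P. \tag{2.8}$$
Otherwise all the functions $W_{\hat{\mathbf x}}=\operatorname{Im}(c_d\overline{u^\infty(\hat{\mathbf x})}w_{\hat{\mathbf x}})$ vanish on $\partial P$. Their restrictions to $P$ then lie in the finite-dimensional Dirichlet kernel of $\Delta+k^2$. Let $\hat{\mathbf x}$ range over a small cap on which $u^\infty\neq0$. A nontrivial real combination of the $W_{\hat{\mathbf x}}$ vanishes in $P$, hence in $E_\Omega$. At infinity this combination is a nonzero trigonometric polynomial plus $o(1)$, which is a contradiction.

*Step 3. Conclusion.* Fix a pair satisfying (2.8), and arrange $\partial_\nu w_{\hat{\mathbf x}}(\mathbf x_0)\ne0$. Both conditions persist for nearby pairs $(\hat{\mathbf x},\mathbf z)$. Suppose that all the corresponding intensities have zero shape gradient at $\mathbf x_0$. Put
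$$\dot u=-c_d(\gamma\,\partial_\nu w_{\hat{\mathbf x}}\,\partial_\nu u)(\mathbf x_0),\qquad \dot v=-c_d(\gamma\,\partial_\nu w_{\hat{\mathbf x}}\,\partial_\nu v)(\mathbf x_0).$$
The first two intensities give $\dot u=\mathrm it_1u^\infty$ and $\dot v=\mathrm it_2v^\infty$ with real $t_1,t_2$. The third gives $(t_1-t_2)\operatorname{Im}(\overline{u^\infty}v^\infty)=0$. Thus $t_1=t_2$, and
$$\partial_\nu u(\mathbf x_0)\,v^\infty(\hat{\mathbf x};\mathbf z)=\partial_\nu v(\mathbf x_0;\mathbf z)\,u^\infty(\hat{\mathbf x}).$$
By analyticity this holds for every $\hat{\mathbf x}$. So two distinct sources have linearly dependent far-field patterns. By Rellich's lemma and unique continuation their fields are linearly dependent. This is impossible, because they are singular at different points. ∎

## 3 Characterization of shape holomorphy

The main result is the following.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $1\le s\le\infty$ and $m\in\mathbb N$. Let $\Omega_0=\Omega(\mathbf a_0,\rho_0)$ be admissible, with $\rho_0\in C^m$. The following statements are equivalent.*

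(i) *The potential $q$ is of class $G^s$ in a neighborhood of $\partial\Omega_0$.*

(ii) *For every total field, the map $\mathbf h\mapsto u^\infty[(\mathrm{id}+\mathbf h)\Omega_0]\in C(\mathbb S^{d-1})$ is of class $G^s$ near $0\in W^{1,\infty}(\mathbb R^d;\mathbb R^d)$.*

(iii) *At least one reading is of class $G^s$ near $(\mathbf a_0,\rho_0)$ in $\mathbb R^d\times C^m$.*

(iv) *For some $\mathbf d$, each intensity in (2.1) is of class $G^s$ on a common neighborhood of $(\mathbf a_0,\rho_0)$ in $\mathbb R^d\times C^m$.*

The work lies in deriving (i) from (iii) or (iv). We proceed in four steps.

- **Step 1.** Compute the linearized map from the conductivity to the shape gradients of a family of half-spaces, and invert it (Lemma 3.2).
- **Step 2.** Show that this model governs the true problem at small scales (Proposition 3.1).
- **Step 3.** Translate the medium locally along rays, and recover the translated medium from the data by the analytic inverse function theorem (Theorem 3.2).
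- **Step 4.** Combine the rays from $d$ different centers.

### 3.1 The half-space model

Write $X=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, $Q_R=[-R,R]^d$ and $Q_R^t=Q_R\cap\{y\ge t\}$. For such a box $Q$, let $\mathcal X(Q)$ be the Banach algebra of continuous functions with finite norm
$$\|f\|_{\mathcal X}=\sup|f|+\sup_y\,[f(\cdot,y)]_{C^{1/2}} .$$
The subspace $\mathcal X_0(Q)$ consists of the functions vanishing on $\partial Q$, which we extend by zero.

We use the elliptic case of Dong's estimate [9]. Suppose that $A$ is uniformly elliptic on a unit ball, and that $A$ and $\mathbf f$ are bounded, measurable, and $C^{1/2}$ in $x$ uniformly in $y$. Then, for every $H^1$ solution of $\nabla\cdot A\nabla z=\nabla\cdot\mathbf f$, the functions $\nabla_xz$ and $(A\nabla z-\mathbf f)\cdot\mathbf e_d$ are $C^{1/2}$ in all variables on the concentric half ball. Their norms are at most $C(\|z\|_{L^2}+\|\mathbf f\|_{\mathcal X})$. Odd reflection and Poincaré's inequality give the following boundary version.

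**Lemma 3.1.** *Let $|t|\le R$, let $A$ be real, Lipschitz and uniformly elliptic, and let $\mathbf f\in\mathcal X(Q^t_{R+1})$. Suppose that $z\in H^1(Q^t_{R+1})$ solves $\nabla\cdot A\nabla z=\nabla\cdot\mathbf f$ and vanishes on $\{y=t\}$. Then, with $C$ independent of $t$,*
$$\|\nabla_xz\|_{C^{1/2}(Q_R^t)}+\|(A\nabla z-\mathbf f)\cdot\mathbf e_d\|_{C^{1/2}(Q_R^t)}+\|\nabla z\|_{\mathcal X(Q_R^t)}\le C\big(\|\nabla z\|_{L^2}+\|\mathbf f\|_{\mathcal X}\big).$$

Let $\mathcal S_t\mathbf f=\nabla z$, where $z$ is the finite-energy solution of $\Delta z=\nabla\cdot\mathbf f$ in $\{y>t\}$ with zero boundary values. For $g\in\mathcal X_0(Q_R)$ define
$$(\mathcal Cg)(x,t)=g(x,t)-2\,\mathbf e_d\cdot\mathcal S_t(g\mathbf e_d)(x,t). \tag{3.1}$$
Fix a real $\chi_1\in C_c^\infty(\operatorname{int}Q_1)$ equal to one on $Q_{1/2}$.

**Lemma 3.2.** *The operator $\mathcal C$ is the unitary Fourier multiplier with symbol*
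$$\frac{|\xi'|+\mathrm i\xi_d}{|\xi'|-\mathrm i\xi_d}.$$
*There are $R>1$ and a bounded real operator $\mathcal B:\mathcal X(Q_R)\to\mathcal X_0(Q_1)$ such that*
$$\|\mathcal B\mathcal Cg-\chi_1g\|_{\mathcal X}\le\tfrac14\|g\|_{\mathcal X}\qquad\text{for all }g\in\mathcal X_0(Q_1).$$

*Proof.* For smooth $g$, the Fourier transform in $x$ gives $\hat z''-|\xi'|^2\hat z=\partial_y\hat g$ and $\hat z(t)=0$. Multiplying by $e^{-|\xi'|(y-t)}$ and integrating over $y>t$, we find
$$\mathcal Cg(\cdot,t)=-g(\cdot,t)+2\int_t^\infty|D_x|e^{-(y-t)|D_x|}g(\cdot,y)\,\mathrm dy. \tag{3.2}$$
This has the stated symbol.

For general $g$, use mollifications $g_n$. By Lemma 3.1, the fluxes associated with $g_n-g$ are locally bounded in $C^{1/2}$. They tend to zero in $L^2$, uniformly in $t$, so $\mathcal Cg_n\to\mathcal Cg$ locally uniformly. Hence (3.1) is continuous and agrees with the multiplier, and $\mathcal C:\mathcal X_0(Q_R)\to\mathcal X(Q_R)$ is bounded for every $R$. The same holds for $\mathcal C^{-1}$, which is $\mathcal C$ conjugated by the reflection $y\mapsto-y$.

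Choose $\zeta_R\in C_c^\infty(\operatorname{int}Q_R;[0,1])$ equal to one on $Q_{R/2}$, and set $\mathcal Bf=\chi_1\mathcal C^{-1}(\zeta_Rf)$. Then
$$\mathcal B\mathcal Cg-\chi_1g=-\chi_1\mathcal C^{-1}\big((1-\zeta_R)\mathcal Cg\big).$$
By (3.2) and the formula for the Poisson kernel, the kernels of $\mathcal C^{\pm1}$ and their $x$-gradients are $O(|X-X'|^{-d})$ for $|X-X'|\ge1$. For large $R$, the right-hand side therefore has norm at most
$$C\|g\|_\infty\int_{|X'|\ge R/2}|X'|^{-2d}\,\mathrm dX'\le CR^{-d}\|g\|_\infty .$$
It remains to take $R$ large. ∎

We fix this $R$ from now on.

### 3.2 Local inversion of the shape gradient

Let $\rho$ be smooth, let $\mathbf x_0\in\partial\Omega$ with $\Omega=\Omega(\mathbf a,\rho)$, and let $J$ be an observable. Introduce the coordinates
$$\kappa(x,y)=\mathbf a+e^{\rho(\theta)+y}\theta,\qquad\theta=\vartheta(x-y\mathbf c),$$
where $\vartheta$ is a smooth local parametrization of the sphere and $\kappa(0)=\mathbf x_0$. Choose $\vartheta$ so that the vectors $\partial_{x_j}\kappa(0)$ are orthogonal and have length $(\mathbf x_0-\mathbf a)\cdot\nu$. Then choose $\mathbf c\in\mathbb R^{d-1}$ so that $\partial_y\kappa(0)$ is normal to $\partial\Omega$. Now $D\kappa(0)$ is a multiple of an orthogonal matrix. With $\mathbf e=(\mathbf c,1)$ and $M=|\det D\kappa|D\kappa^{-1}D\kappa^{-\top}$, we have
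$$\kappa(X+b\mathbf e)=\mathbf a+e^b(\kappa(X)-\mathbf a),\qquad M(X+b\mathbf e)=e^{(d-2)b}M(X). \tag{3.3}$$

For small $r>0$, put
$$\kappa_r(X)=\kappa(rX),\qquad A(X)=\mu^{-1}\gamma(\kappa_r(X))M(rX),\qquad\Omega^t=\Omega(\mathbf a,\rho+rt),\quad|t|\le R,$$
where $\mu>0$ is determined by $A(0)=I$. On $Q_{c/r}$, for a fixed small $c>0$, the matrix $A$ has Lipschitz constant $O(r)$ and the obstacle $\Omega^t$ corresponds to $\{y<t\}$.

For $\mathbf f\in L^2$ supported in $Q_1$, consider the radiating function $\phi$ on $E_{\Omega^t}$ with zero boundary values that satisfies $L\phi=0$ outside $\kappa_r(Q_1)$, and for which $z=\phi\circ\kappa_r$ solves $\nabla\cdot A\nabla z=\nabla\cdot\mathbf f$. Set $\mathcal R_t\mathbf f=\nabla z$. Lemma 2.2(b) and scaling give
$$\|\mathcal R_t\mathbf f\|_{L^2(Q^t_{c/r})}\le C\|\mathbf f\|_{L^2}, \tag{3.4}$$
uniformly in $r$ and $t$.

**Lemma 3.3.** *For $|t|\le R$ and $\mathbf f\in\mathcal X(Q_R^t)$ supported in $Q_1$,*
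$$\|(\mathcal R_t-\mathcal S_t)\mathbf f\|_{\mathcal X(Q_R^t)}\le Cr^{1/2}\|\mathbf f\|_{\mathcal X}.$$

*Proof.* Let $\|\mathbf f\|_{\mathcal X}=1$, $\mathcal R_t\mathbf f=\nabla z$ and $\mathcal S_t\mathbf f=\nabla z_0$. Then
$$\Delta(z-z_0)=\nabla\cdot\big((I-A)\nabla z\big).$$
Put $\Lambda=r^{-1/2}$. On $Q^t_\Lambda$ write $z-z_0=z_1+z_2$, where $z_1\in H^1_0(Q^t_\Lambda)$ solves the same equation. By (3.4), $\|\nabla z_1\|_{L^2}\le Cr\Lambda$. The function $z_2$ is harmonic, vanishes on $\{y=t\}$ and has bounded energy. Odd reflection and the mean value property give $|\nabla z_2|\le C\Lambda^{-d/2}$ on $Q^t_{R+1}$. Thus
$$\|\nabla(z-z_0)\|_{L^2(Q^t_{R+1})}\le Cr^{1/2}.$$
Lemma 3.1, applied to $z$ on a larger box, gives $\|(I-A)\nabla z\|_{\mathcal X(Q^t_{R+1})}\le Cr$. Applying it to $z-z_0$ completes the proof. ∎

Let $\mathcal Y$ be the Banach space of vector fields $\mathbf Z_t(X)$ that are jointly continuous for $|t|\le R$ and $X\in Q_R^t$, with norm $\sup_t\|\mathbf Z_t\|_{\mathcal X(Q^t_R)}$. For a real symmetric matrix function $H\in\mathcal X_0(Q_1)$, define
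$$(\mathcal RH\mathbf Z)_t=\mathcal R_t(H\mathbf Z_t).$$
This is an operator on $\mathcal Y$ of norm at most $C\|H\|_{\mathcal X}$, by Lemma 3.1 and (3.4). To check joint continuity, let $t_n\to t$. The sources, extended by zero, converge in $L^2$. The solutions, extended by zero, are bounded in $H^1_{\rm loc}$, and by uniqueness they converge weakly to the solution for $t$. The Hölder bounds of Lemma 3.1 on a larger box then give convergence of the tangential gradients and fluxes along any convergent sequence $X_n\in Q_R^{t_n}$. These quantities and $H\mathbf Z$ determine the full gradient.

For a total field $u$ and small $H$, put
$$\mathbf Z^u_t=r^{-1}\nabla(u[\Omega^t]\circ\kappa_r),\qquad\mathbf Z^u(H)=(I+\mathcal RH)^{-1}\mathbf Z^u\in\mathcal Y .$$
Then $\mathbf Z^u_t(H)$ is the scaled gradient of the total field for $\Omega^t$ in the medium where $A$ is replaced by $A+H$. Indeed, that gradient satisfies the same equation, whose $L^2$ solution is unique by (3.4). By (2.3), the readings in this medium are
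$$F_i(H)(t)=F_i(\Omega^t)-c_d\mu r^d\int_{Q_1^t}H\mathbf Z^{u_i}_t(H)\cdot\mathbf Z^{w_i}_t\,\mathrm dX. \tag{3.5}$$
We collect the shape gradients of all the obstacles $\Omega^t$ in one function on $Q_R$:
$$\mathcal K(H)(x,t)=\operatorname{Re}\sum_i\lambda_i\big(\mathbf F(H)(t)\big)\,\big[(A+H)\mathbf Z_t^{u_i}(H)\cdot\mathbf Z_t^{w_i}(H)\big](x,t).$$

**Proposition 3.1.** *The map $\mathcal K$ is real analytic near $H=0$, with values in $\mathcal X(Q_R)$. As $r\to0$, the operators $g\mapsto D\mathcal K(0)[gA]$ from $\mathcal X_0(Q_1)$ to $\mathcal X(Q_R)$ converge in norm to $K_0\,\mathcal C$, where $K_0$ is a positive multiple of $K_\Omega(\mathbf x_0)$.*

*Proof.* Analyticity follows from the Neumann series, the algebra property and the boundedness of the restriction $\mathbf Z\mapsto\mathbf Z_t(x,t)$.

As $r\to0$, we have $A\to I$ in $\mathcal X(Q_R)$ and $\mathbf F(\Omega^t)\to\mathbf F(\Omega)$ uniformly. Lemma 2.2(c) and the Dirichlet condition give $\mathbf Z^u\to p_u\mathbf e_d$ in $\mathcal Y$, where $p_u=\partial_y(u[\Omega]\circ\kappa)(0)$. By (3.5), differentiating $\lambda_i$ contributes $O(r^d\|g\|_{\mathcal X})$. The derivative of the bracket is
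$$gA\mathbf Z^{u_i}\cdot\mathbf Z^{w_i}-A\,\mathcal R(gA\mathbf Z^{u_i})\cdot\mathbf Z^{w_i}-A\mathbf Z^{u_i}\cdot\mathcal R(gA\mathbf Z^{w_i}).$$
By Lemma 3.3, its restriction to $y=t$ is $p_{u_i}p_{w_i}\mathcal Cg+o(1)\|g\|_{\mathcal X}$. Finally,
$$K_0=\operatorname{Re}\sum_i\lambda_i(\mathbf F(\Omega))\,p_{u_i}p_{w_i}=\mu^{-1}|\det D\kappa(0)|\,K_\Omega(\mathbf x_0).\qquad∎$$

### 3.3 Regularity along rays

**Definition 3.1.** We say that $\gamma$ is *of class $G^s$ along the rays from $\mathbf a$ at $\mathbf x_0$* if, for some closed ball $O$ centered at $\mathbf x_0$, the map $b\mapsto\gamma(\mathbf a+e^b(\cdot-\mathbf a))\in C(O)$ is of class $G^s$ near $b=0$.

**Theorem 3.2.** *Let $\rho$ be smooth and $\Omega=\Omega(\mathbf a,\rho)$. Suppose that an observable $J$, with $\mathbf a$ fixed, is of class $G^s$ near $\rho$ in some $C^m$. Then $\gamma$ is of class $G^s$ along the rays from $\mathbf a$ at every $\mathbf x_0\in\partial\Omega$ with $K_\Omega(\mathbf x_0)\ne0$.*

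*Proof.* *Step 1. An equation for the translated medium.* Choose a real $\chi\in C_c^\infty(\operatorname{int}Q_{1/2})$ equal to one on $Q_{1/4}$. For small $b$, put
$$\Phi_b(X)=X+b\chi(X)\mathbf e,\qquad g_b=\frac{\gamma\circ\kappa_r\circ\Phi_b}{\gamma\circ\kappa_r}-1 .$$
The functions $g_b$ are supported in $Q_{1/2}$, uniformly Lipschitz, and $O(|b|)$ in the supremum norm. Thus $g_b\to0$ in $\mathcal X_0(Q_1)$ as $b\to0$. By (3.3), the pullback of the coefficient $A$ under $\Phi_b$ is $(1+g_b)A_b$, where
$$A_b=e^{(d-2)rb\chi}\det D\Phi_b\;D\Phi_b^{-1}A\,D\Phi_b^{-\top}.$$
Here $A$ is evaluated at the untranslated point, so $A_b$ is analytic in $b$.

For real $g\in\mathcal X_0(Q_1)$, define the analytic map
$$\Psi(b,g)=(1-\chi_1)g+K_0^{-1}\mathcal B\,\mathcal K\big((1+g)A_b-A\big)\in\mathcal X_0(Q_1).$$
By Lemma 3.2 and Proposition 3.1, we can fix $r$ so small that $\|\partial_g\Psi(0,0)-I\|\le\frac12$. We also require that all $\rho+rt$, $|t|\le R$, lie in an open set on which the assumed derivative bounds for $J$ hold. The map $(b,g)\mapsto(b,\Psi(b,g))$ then has an analytic local inverse at $(0,0)$. Moreover,
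$$\Psi(b,g_b)=K_0^{-1}\mathcal B\,\mathcal D_b,\qquad\mathcal D_b:=\mathcal K\big((1+g_b)A_b-A\big). \tag{3.6}$$

*Step 2. The right-hand side is determined by $J$.* The medium with coefficient $(1+g_b)A_b$ is the pullback of the true medium under $\kappa_r\circ\Phi_b\circ\kappa_r^{-1}$, extended by the identity. This map preserves far fields and the rays from $\mathbf a$. It takes $\Omega^t$ to $\Omega_{b,t}=\Omega(\mathbf a,\rho_{b,t})$, where
$$\rho_{b,t}=\rho+rt+rb\,\iota_t\big(\chi(\cdot,t)\big),\qquad(\iota_t\varphi)(\theta)=\varphi\big(r^{-1}\vartheta^{-1}(\theta)+t\mathbf c\big),$$
and $\iota_t\varphi$ is extended by zero. The chain rule gives
$$\mathcal D_b(x,t)=\mu^{-1}r^{-d}\,|\det D(\kappa_r\circ\Phi_b)(x,t)|\;K_{\Omega_{b,t}}\big(\kappa_r\circ\Phi_b(x,t)\big).$$
We use this formula to define $\mathcal D_b(x,t)$ for all $x\in[-R-1,R+1]^{d-1}$. By Lemma 2.2(c), there is $b_0>0$ with
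$$\sup_{|b|\le2b_0,\ |t|\le R}\|\mathcal D_b(\cdot,t)\|_{C^{3/4}}<\infty. \tag{3.7}$$
For fixed $t$, polar coordinates give
$$|\det D(\kappa_r\circ\Phi_b)|\,\mathrm dx=r(1+b\,\mathbf e\cdot\nabla\chi)\,e^{d\rho_{b,t}}\,\mathrm d\theta .$$
So (2.7) yields, for every $\varphi\in C_c^\infty((-R-1,R+1)^{d-1})$,
$$\int\mathcal D_b(x,t)\varphi(x)\,\mathrm dx=\mu^{-1}r^{1-d}\,D_\rho J(\rho_{b,t})\Big[\iota_t\big((1+b\,\mathbf e\cdot\nabla\chi(\cdot,t))\varphi\big)\Big]. \tag{3.8}$$

*Step 3. Recovering the lost derivatives.* Formula (3.8) gives $G^s$ dependence on $b$ only in a space of distributions. We upgrade this using (3.7). Let $\varphi_j(x)=2^{j(d-1)}\varphi_0(2^jx)$, $j\ge0$, be mollifiers supported in the open unit ball, and let $\varphi_{-1}=0$. Put
$$f_j(b)=(\varphi_j-\varphi_{j-1})*_x\mathcal D_b\in\mathcal X(Q_R).$$
By (3.7), $\|f_j(b)\|_{\mathcal X}\le C2^{-j/4}$ and $\sum_jf_j(b)=\mathcal D_b$.

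The test functions $\varphi_j(x-\cdot)$ and their $x$-derivatives have $C^m$ norm $O(2^{j(d+m)})$. Both $\rho_{b,t}$ and the direction in (3.8) are affine in $b$. After decreasing $b_0$, differentiation of (3.8) therefore gives
$$\|f_j^{(n)}(b)\|_{\mathcal X}\le2^{j(d+m)}M_n,\qquad|b|\le2b_0,$$
with $M_n=C^{n+1}(n!)^s$ if $s<\infty$. If $s=\infty$, each $M_n$ is finite because the set of all $\rho_{b,t}$ is compact in $C^m$. By Lemma A.1, the map $b\mapsto\mathcal D_b\in\mathcal X(Q_R)$ is of class $G^s$ near zero.

*Step 4. Conclusion.* For small $b$, the point $(b,g_b)$ lies in the neighborhood where the local inverse of Step 1 applies. By (3.6), the map $b\mapsto g_b$ is of class $G^s$. On $Q_{1/4}$, (3.3) gives
$$\gamma\big(\mathbf a+e^{rb}(\kappa_r(X)-\mathbf a)\big)=(1+g_b(X))\,\gamma(\kappa_r(X)),$$
which proves the theorem. ∎

### 3.4 Proof of Theorem 3.1

Assume (i). By Lemma 2.1, after shrinking $\mathcal N$, the function $\gamma$ is of class $G^s$ in $\mathcal N$. Let $\zeta$ be the cutoff in (2.4). For small $\mathbf h$, the maps $\mathrm{id}+\mathbf h$ and $T=\mathrm{id}+\zeta\mathbf h$ produce the same obstacle. The $n$th derivative of $\mathbf h\mapsto\gamma\circ T\in L^\infty$ is $(D^n\gamma\circ T)[\zeta\mathbf h_1,\dots,\zeta\mathbf h_n]$. Thus $\mathbf h\mapsto A_T$ is of class $G^s$, and Lemma 2.2(a) gives (ii).

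Composition with (2.4) shows that (ii) implies (iii) and (iv).

Finally, assume (iii) or (iv), and fix $\mathbf x_0\in\partial\Omega_0$. For every $\mathbf a$ close to $\mathbf a_0$, there is a small constant $c$ with $\mathbf x_0\in\partial\Omega(\mathbf a,\rho_0+c)$. Proposition 2.1 provides a nearby smooth obstacle with center $\mathbf a$ and an observable to which Theorem 3.2 applies at $\mathbf x_0$. Hence $\gamma$ is of class $G^s$ at $\mathbf x_0$ along the rays from every such $\mathbf a$. By Lemma A.2, $\gamma$ is of class $G^s$ near $\mathbf x_0$. Lemma 2.1 gives (i). ∎

Moving the center is essential here. For a fixed center, the exact criterion is the following.

**Corollary 3.1.** *Let $\Omega_0$ be as in Theorem 3.1, and let $\gamma$ be given by Lemma 2.1. A reading $\rho\mapsto F(\Omega(\mathbf a_0,\rho))$ is of class $G^s$ near $\rho_0$ in $C^m$ if and only if $\gamma$ is of class $G^s$ along the rays from $\mathbf a_0$ at every point of $\partial\Omega_0$.*

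*Proof.* Necessity follows from Proposition 2.1 and Theorem 3.2. For sufficiency, use (2.4) with the center fixed and $\zeta$ supported close to $\partial\Omega_0$. With $\mathcal E=(\mathbf x-\mathbf a_0)\cdot\nabla$, the $n$th derivative of $\gamma\circ T$ in the directions $h_1,\dots,h_n$ is $((\mathcal E^n\gamma)\circ T)\prod_i\zeta h_i(\theta)$. Compactness of $\partial\Omega_0$ gives uniform bounds, and Lemma 2.2(a) applies. ∎

## 4 Consequences for surrogates and discussions

### 4.1 Parametric holomorphy and polynomial approximation

Let $(Y_j)_{j\ge1}\subset\mathbb R^d\times C^1$ list the $d$ coordinate translations, followed by the real orthonormal spherical harmonics in order of degree. Consider
$$(\mathbf a,\rho)(\boldsymbol\eta)=(\mathbf a_0,0)+\sum_j\alpha_j\eta_jY_j,\qquad\boldsymbol\eta\in[-1,1]^{\mathbb N}.$$
We assume that all these obstacles are admissible, that $\beta_j^*=\alpha_j\|Y_j\|_{\mathbb R^d\times C^1}$ is summable, and that $\alpha_j\ge cj^{-N}$ for some $c,N>0$. Let $\Sigma$ be the open set swept by the boundaries with $\|\boldsymbol\eta\|_\infty<1$. Fix a reading $F$.

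Recall the meaning of $(\boldsymbol\beta,p,\varepsilon)$-holomorphy, for $\boldsymbol\beta\in\ell^p$ and $0<p<1$ [4, 20]. The continuous map $F$ must have uniformly bounded, separately holomorphic extensions to all products of Bernstein ellipses whose parameters satisfy $\sum_j(\varrho_j-1)\beta_j\le\varepsilon$.

Let $\mathcal E_n(F)$ be the infimum of the uniform errors on $[-1,1]^{\mathbb N}$ over all polynomials of total degree at most $n$, in any finite number of variables.

**Corollary 4.1.**

(a) *If $F$ is $(\boldsymbol\beta,p,\varepsilon)$-holomorphic for some $\boldsymbol\beta,p,\varepsilon$, then $q$ is analytic in $\Sigma$. Conversely, if $q$ is analytic near $\overline\Sigma$ and $\boldsymbol\beta^*\in\ell^p$, then $F$ is $(\boldsymbol\beta^*,p,\varepsilon)$-holomorphic for some $\varepsilon>0$.*

(b) *If $\mathcal E_n(F)\le Ce^{-cn^{1/s}}$ for some $c>0$ and $1\le s<\infty$, then $q\in G^s(\Sigma)$. If $\mathcal E_n(F)$ decays faster than every power of $n$, then $q\in C^\infty(\Sigma)$.*

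*Proof.* Every point of $\Sigma$ lies on the boundary associated with a finitely supported $\boldsymbol\eta^0$ with $\|\boldsymbol\eta^0\|_\infty<1$: truncate the parameters and adjust the translation. For large $m$, the lower bound on $\alpha_j$ makes the affine map $(\mathbf a,\rho)\mapsto\boldsymbol\eta$ continuous from $\mathbb R^d\times C^m$ to the sequence space $c_0$. By Theorem 3.1, each necessity statement follows once $F$ is shown to be of the relevant class near $\boldsymbol\eta^0$ in $c_0$.

For (a), take $\varrho_j=1+\varepsilon/\|\boldsymbol\beta\|_{\ell^1}$ for every $j$. The product of ellipses contains a complex $\ell^\infty$ ball about $\boldsymbol\eta^0$. The extension is bounded, and holomorphic in every finite set of variables. By Cauchy's estimates, it extends from finitely supported sequences to a holomorphic function on a smaller ball of $c_0$. This function agrees with $F$ at real points by continuity.

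For the converse, Theorem 3.1 makes $F$ analytic near the compact convex set of all $(\mathbf a,\rho)(\boldsymbol\eta)$ in $\mathbb R^d\times C^1$. Its local power series define a bounded holomorphic function on a complex $\delta$-neighborhood of this set. Each ellipse lies within distance $\varrho_j-1$ of $[-1,1]$, so any $\varepsilon<\delta$ works.

For (b), choose polynomials $p_n$ of degree at most $n$ with errors at most $\epsilon_n$, where $\epsilon_n$ decreases at the assumed rate. On $\|\boldsymbol\eta\|_\infty\le1-\delta$, inequality (A.1) along lines and polarization give
$$\|D^l(p_{n+1}-p_n)\|\le2\epsilon_n\big(e(n+1)/\delta\big)^l .$$
These bounds are summable in $n$ for each $l$, so $F$ is smooth. In the first case, $\sum_n(n+1)^le^{-cn^{1/s}}\le C^{l+1}(l!)^s$, so $F$ is of class $G^s$. ∎

**Remark 4.1.** Theorem 3.1 and Corollary 3.1 of [12] assert a holomorphic extension near every compact family of admissible transformations, for piecewise linear or piecewise analytic media. The maps (2.4), with $(\mathbf a',\rho')$ in a small ball of $\mathbb R^d\times C^2$, have compact closure in $W^{1,\infty}$. So that assertion implies our condition (iii) with $s=1$. It therefore fails whenever $q$ is not analytic at some point of $\partial\Omega_0$, for instance when $\sigma\equiv1$ and a kink of $\tau$ meets the boundary.

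The step that breaks down is the expansion
$$\tau\circ(T+H)=\tau\circ T+H\cdot(\nabla\tau\circ T)+o(\|H\|_\infty)\quad\text{in }L^\infty,$$
together with its analogue for $\sigma$. It is not uniform at points that $H$ carries across an interface. The far field is holomorphic when the interfaces avoid the swept region, which includes homogeneous media. We make no claim that the network rates of [12] fail in other media, only that they cannot be derived from this holomorphy statement.

The lower bound on $\alpha_j$ in Corollary 4.1 covers the algebraic weights of [12] in two dimensions. It does not cover their three-dimensional weights, some of which are exponentially small. Our Theorem 3.1 holds in both dimensions.

### 4.2 Examples

**Example 4.1 (Radial media).** Let $d=3$, $B=\emptyset$, $\sigma\equiv1$, and let $\tau$ be continuous and radial. Let $f_1,f_2$ solve $f''+k^2\tau f=0$, and equal $k^{-1}\sin kt$ and $e^{\mathrm ikt}$ for large $t$. For the centered ball of radius $t$, the mean of $u^\infty$ over the sphere is $\mathcal F(t)=-f_1(t)/f_2(t)$. Hence $\mathcal F'=-f_2^{-2}$, and
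$$\frac{\mathcal F'''}{\mathcal F'}-\frac32\Big(\frac{\mathcal F''}{\mathcal F'}\Big)^2=2k^2\tau .$$
Here the necessity is explicit. At a kink of $\tau$, the far field is not even $C^4$ in the radius.

**Example 4.2 (Finitely many modes do not suffice).** Let $\Omega_0$ be the unit ball, and let $\sigma=1+|x_1|$ and $\tau=0$ near its boundary. This medium is already normalized and is analytic along the rays from the origin. By Corollary 3.1, all readings are analytic in $\rho\in C^1$ near $0$ when the center is fixed.

Now allow small translations and finitely many harmonics. By the analytic implicit function theorem, the radial function about the origin depends analytically, in $C^1$, on these parameters. So every such truncation of the forward map is analytic near zero. However, $q$ contains a surface measure on $\{x_1=0\}$. By Theorem 3.1, no reading is even $C^\infty$ on a neighborhood in $\mathbb R^d\times C^m$, for any $m$.

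## 5 Conclusion

For star-shaped sound-soft obstacles, the analytic, Gevrey or $C^\infty$ regularity of the forward map equals that of the potential $q$ near the boundary. One far-field value, or the phaseless data, detects this regularity. Shape holomorphy is therefore available exactly when $q$ is analytic there.

Two questions remain open. For a single intensity, Theorem 3.2 applies wherever its shape gradient is nonzero, and we have not excluded a point at which this gradient vanishes for all nearby obstacles through it. It would also be useful to find the best network expression rates when the boundary crosses an interface, which requires a method other than shape holomorphy.

## Appendix A. Two lemmas on Gevrey functions

We use V. Markov's coefficient inequality [2] in the following form. A polynomial $p$ of degree at most $N$ satisfies
$$\|p^{(n)}(0)\|\le(N/\ell)^n\sup_{[-\ell,\ell]}\|p\|. \tag{A.1}$$
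The Banach-valued case follows by duality. The first lemma is an interpolation argument of Landau–Kolmogorov type.

**Lemma A.1.** *Let $f_j$, $j\ge0$, be smooth Banach-valued functions on $[-2b_0,2b_0]$ with*
$$\|f_j\|\le C_02^{-\delta j},\qquad\|f_j^{(n)}\|\le2^{\lambda j}M_n,$$
*where $\delta,\lambda,M_n>0$. Then $\sum_jf_j$ is smooth on $(-b_0,b_0)$. If $M_n=C^{n+1}(n!)^s$, it is of class $G^s$.*

*Proof.* Fix an integer $N_0\ge2(\lambda+\delta)/\delta$. For $n\ge1$, put
$$N=N_0n,\qquad\ell_N=\min\{b_0,(N!/M_N)^{1/N}\},\qquad\ell=\ell_N2^{-(\lambda+\delta)j/N}.$$
For $|b|\le b_0$, the Taylor polynomial of $f_j$ at $b$ of degree $N-1$ is bounded on $[b-\ell,b+\ell]$ by
$$C_02^{-\delta j}+2^{\lambda j}M_N\ell^N/N!\le(C_0+1)2^{-\delta j}.$$
By (A.1),
$$\|f_j^{(n)}(b)\|\le(C_0+1)(N/\ell_N)^n\,2^{-\delta j/2}.$$
This is summable in $j$. In the Gevrey case $N/\ell_N\le CN^s$, so $(N/\ell_N)^n\le C^n(n!)^s$ with a new constant. ∎

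The second lemma reduces to the classical fact that uniform separate regularity implies joint regularity; see Browder [3] for the analytic case.

**Lemma A.2.** *Let $\mathbf a_1-\mathbf x_0,\dots,\mathbf a_d-\mathbf x_0$ be linearly independent. If a continuous function $\gamma$ is of class $G^s$ at $\mathbf x_0$ along the rays from each $\mathbf a_j$, then it is of class $G^s$ near $\mathbf x_0$.*

*Proof.* Put $S=1+\sum_j\xi_j$ and $\Pi(\xi)=S^{-1}(\mathbf x_0+\sum_j\xi_j\mathbf a_j)$. This is an analytic diffeomorphism near $\xi=0$, and
$$\Pi(\xi+b\mathbf e_j)=\mathbf a_j+\frac{S}{S+b}\big(\Pi(\xi)-\mathbf a_j\big).$$
Thus $f=\gamma\circ\Pi$ has continuous pure derivatives $\partial_j^nf$ of all orders on a fixed ball. If $s<\infty$, they are bounded by $C^{n+1}(n!)^s$.

Take Ehrenpreis cutoffs $\zeta_n$ [10], [17, Theorem 1.4.2]. They are supported in this ball, equal one on a fixed smaller ball, and satisfy $|\partial^\alpha\zeta_n|\le(Cn)^{|\alpha|}$ for $|\alpha|\le n$. Leibniz' rule gives $|\partial_j^n(\zeta_nf)|\le C^{n+1}n^{sn}$. Hence
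$$(1+|\xi|)^n\,|\widehat{\zeta_nf}(\xi)|\le C^{n+1}n^{sn}.$$
Fourier inversion with $n=|\alpha|+d+1$ gives the $G^s$ bound for $\partial^\alpha f$ on the smaller ball. For $s=\infty$, the same argument applies without tracking constants. ∎

## References

1. S. B. Angenent. Nonlinear analytic semiflows. *Proc. Roy. Soc. Edinburgh Sect. A* 115, 1990.
2. P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.
3. F. E. Browder. Real analytic functions on product spaces and separate analyticity. *Canad. J. Math.* 13, 1961.
4. A. Chkifa, A. Cohen and C. Schwab. Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs. *J. Math. Pures Appl.* 103, 2015.
5. A. Cohen, C. Schwab and J. Zech. Shape holomorphy of the stationary Navier–Stokes equations. *SIAM J. Math. Anal.* 50, 2018.
6. M. Dalla Riva, P. Luzzini and P. Musolino. Multi-parameter analysis of the obstacle scattering problem. arXiv:2110.05393.
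7. A. Djurdjevac, V. Kaarnioja, M. Orteu and C. Schillings. Quasi-Monte Carlo for Bayesian shape inversion governed by the Poisson problem subject to Gevrey regular domain deformations. arXiv:2502.14661.
8. J. Dölz and F. Henríquez. Parametric shape holomorphy of boundary integral operators with applications. *SIAM J. Math. Anal.* 56, 2024.
9. H. Dong. Gradient estimates for parabolic and elliptic systems from linear laminates. *Arch. Ration. Mech. Anal.* 205, 2012. arXiv:1201.5146.
10. L. Ehrenpreis. Solution of some problems of division. IV. *Amer. J. Math.* 82, 1960.
11. J. Escher, J. Prüss and G. Simonett. A new approach to the regularity of solutions for parabolic equations. In *Evolution Equations*, Dekker, 2003.
12. Y. Fan, J. Hong and B. Jin. Solving inverse acoustic obstacle scattering problem with phaseless far-field measurement using deep neural network surrogates. arXiv:2509.04747.
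13. D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.
14. H. Harbrecht, M. Peters and M. Siebenmorgen. Analysis of the domain mapping method for elliptic diffusion problems on random domains. *Numer. Math.* 134, 2016.
15. H. Harbrecht, M. Schmidlin and C. Schwab. The Gevrey class implicit mapping theorem with application to UQ of semilinear elliptic PDEs. arXiv:2310.01256.
16. H. Harbrecht and C. Schwab. Neural shape operator surrogates – expression rate bounds. arXiv:2604.18012.
17. L. Hörmander. *The Analysis of Linear Partial Differential Operators I, III.* Springer, 1983, 1985.
18. A. Kirsch. The domain derivative and two applications in inverse scattering theory. *Inverse Problems* 9, 1993.
19. C. Jerez-Hanckes, C. Schwab and J. Zech. Electromagnetic wave scattering by random surfaces: shape holomorphy. *Math. Models Methods Appl. Sci.* 27, 2017.
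20. J. A. A. Opschoor, C. Schwab and J. Zech. Deep learning in high dimension: ReLU neural network expression for Bayesian PDE inversion. In *Optimization and Control for Partial Differential Equations*, De Gruyter, 2022.
21. L. Rodino. *Linear Partial Differential Operators in Gevrey Spaces.* World Scientific, 1993.
22. L. Scarabosio. Deep neural network surrogates for nonsmooth quantities of interest in shape uncertainty quantification. *SIAM/ASA J. Uncertain. Quantif.* 10, 2022.
23. J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Ann. of Math.* 125, 1987.
24. D. Zhang and Y. Guo. Uniqueness results on phaseless inverse acoustic scattering with a reference ball. *Inverse Problems* 34, 2018.
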